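\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\boldsymbol{#1}}
\newcommand{\K}{\tf K}
\newcommand{\Ph}{\tf\Phi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\DTI}{\mathcal{D}_{\mathrm{TI}}}
\newcommand{\disk}{\mathbb{D}}

\title{Local Time-Invariant Uncertainty Can Make\\ Every Robust LTI Controller Nonlocal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System Level Synthesis (SLS) scales to large networks by restricting closed loop responses to be local. For a known plant, or under an unstructured small gain condition, a centralized state-feedback controller with size-independent gain and margin can be replaced by one with size-independent communication range. We show that this fails under structured time-invariant uncertainty. For every $R\ge1$, we construct nearest-neighbor chains of arbitrary length, with nodes of bounded (though very large) dimension, in which each real uncertain parameter enters the equations of a single node, affinely and possibly several times. A static centralized controller achieves a length-independent $\mathcal L_1$ gain for all parameter values in $[-R,R]$. Yet under every linear time-invariant (LTI) controller that merely stabilizes the plant for all values in $[-1,1]$, a disturbance at one end of the nominal chain reaches the other end within a length-independent number of steps. The two halves of such a controller must also exchange a number of signals that grows with the length. For LTI control, locality can therefore cost an arbitrarily large factor in the real stability margin, at any fixed communication range. The same nonlocality, without the factor $R$, occurs for norm bounded LTI dynamic uncertainty.
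\end{abstract}

\section{Introduction}
Distributed control relies on the expectation that if a system is coupled only locally, and can be controlled well by a centralized controller, then it can be controlled almost as well using local communication. There is much evidence for this when the model is known. Optimal feedback gains decay with distance \cite{bamieh2002,motee2008}. Under uniform regularity assumptions, truncated linear quadratic regulators are nearly optimal \cite{shin2023}; see \cite{zhou2026} for a recent treatment in terms of system responses. The System Level Synthesis (SLS) framework \cite{wang2019,anderson2019} turns this expectation into a design method by imposing locality directly on the closed loop.

Matni and Sarma \cite{matni2019} used $\mathcal L_1$ robust control \cite{khammash1991} to give exact convex conditions for the robust performance of localized controllers under unstructured time-varying uncertainty. They asked how locality interacts with uncertainty that itself respects the network. Li and Doyle \cite{li2022} subsequently gave a scalable iterative method for diagonal time-varying uncertainty. These works optimize over localized controllers. They do not address whether that class contains a robust controller whenever a good centralized one exists. The question is of particular interest for uncertain physical constants and unmodeled time-invariant dynamics, which are the subject of $\mu$-synthesis \cite{packard1993}.

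In this paper, we show that for LTI controllers the answer is no, even on a chain whose full state is measured. Other limitations of distributed control are known, including decentralized fixed modes \cite{wang1973}, string instability \cite{seiler2004}, and loss of coherence \cite{bamieh2012}. These are already present for a known plant, and stem from a prescribed information pattern or from relative measurements. In our examples, each individual plant in the uncertainty set is easy to control locally, and the entire set is easy to control centrally. Only the combination of robustness and locality is infeasible. We are not aware of an earlier separation of this kind. Our contributions are:
\begin{itemize}
\item A family of uniformly bounded chains, with independent local parameters, for which a static centralized controller has a robust $\mathcal L_1$ gain independent of the length. The parameters may be real constants in $[-R,R]$, for any prescribed $R\ge 1$, or LTI operators of norm at most one. A parameter may be repeated within its node.
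\item A proof that every LTI controller that stabilizes these chains for real parameters in $[-1,1]$, whatever its order or gain, transmits from one end to the other in bounded time. Thus every nontrivial locality radius is infeasible, and so is every fixed communication speed once the chain is long enough.
\item A bandwidth bound. On a chain of length $2N+2$, the halves of such a controller exchange at least $\sqrt N/2$ scalar signals, and at least $N/(8\gamma)$ if it achieves robust gain $\gamma$. Adding a global coordinator of fixed rank to a local controller therefore does not restore feasibility.
\end{itemize}

The obstruction propagates through the controller. In our plants, any link that the controller installs between two nodes closes uncertain high gain loops. These loops are stable only if the controller also installs a link, at full strength, between the next pair of nodes further out. One physical link in the middle of the chain starts this process, which can stop only at the two ends.

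Section 2 fixes notation. Section 3 explains why locality is inexpensive under unstructured uncertainty, and states the main theorem. Section 4 constructs the plants, analyzes the centralized controller, and derives necessary conditions for robust stability. Section 5 converts these into delay and bandwidth bounds, and Section 6 concludes.

\section{Notation and Preliminaries}
We write $\lambda=z^{-1}$ for the unit delay, and identify causal LTI operators with real formal power series in $\lambda$. The symbol $\|\cdot\|$ denotes both the $\ell_\infty$ norm of a signal and the induced norm of an operator. An operator of finite norm is called $\ell_\infty$-stable. An $\ell_\infty$-stable LTI operator has absolutely summable coefficients, and hence defines an analytic function on the open unit disk $\disk$.

A \emph{chain} is a system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+\sum_m\big(\delta_m(A_m\tf x+B_m\tf u)\big)_t+w_t,\qquad x_0=0,
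\end{equation}
whose states and inputs are partitioned among the nodes of a path. All matrices are block tridiagonal, and for each $m$, the nonzero rows of $[A_m\ B_m]$ belong to one node, the \emph{owner} of the scalar parameter $\delta_m$. A family of chains is \emph{uniform} if the matrix entries, and the numbers of states, inputs and parameters per node, are bounded over the family. We consider two kinds of uncertainty set, in both of which the parameters vary independently:
\[
\DD_R=\{\delta:\ \delta_m\in[-R,R]\ \text{ for all }m\},\qquad
\DTI=\{\delta:\ \delta_m\text{ is causal and LTI, }\|\delta_m\|\le1\ \text{ for all }m\}.
\]
For $R\ge1$, both contain $\DD_1$. For constant $\delta$, we write $A(\delta)$ and $B(\delta)$ for the resulting plant matrices.

A \emph{controller} is a causal LTI law $u_t=\sum_{s=0}^tK_sx_{t-s}$. We do not restrict its order or gain, and it need not be stable. We let $\Ph^\delta=(\Ph_x^\delta;\Ph_u^\delta)$ denote the system response from $\tf w$ to $(\tf x,\tf u)$, and call $\Ph=\Ph^0$ the nominal response. The controller is \emph{robustly stabilizing} for $\DD$ if $\Ph^\delta$ is $\ell_\infty$-stable for every $\delta\in\DD$.

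We use three measures of locality, in which $i$ and $j$ denote nodes.
\begin{itemize}
\item The response is \emph{$d$-localized} if $\Ph_{ij}=0$ whenever $|i-j|>d$.
\item The controller has \emph{speed $d$} if $(K_s)_{ij}=0$ whenever $|i-j|>d(s+1)$. This allows arbitrary messages to be relayed over $d$ hops per time step.
\item Given a split of the chain into two halves, the \emph{cut rank} of $\K$ is the larger of the ranks of its two off-diagonal blocks, taken over the field of formal Laurent series. If $\K$ is implemented by two LTI subcontrollers that exchange $r$ scalar signals in each direction, then its cut rank is at most $r$.
\end{itemize}

We will use the following standard consequence of robust stability.

\begin{lemma}\label{lem:det}
Let $\K$ be robustly stabilizing for $\DD_1$, let $\delta,\delta'\in\DD_1$, and suppose that
\[
[A(\delta')\ \ B(\delta')]-[A(\delta)\ \ B(\delta)]=U\Sigma V
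\]
for real matrices $U,\Sigma,V$. Then $\det(I-\Sigma V\Ph^\delta(\lambda)U)$ is nonzero on $\disk$ and positive on $[0,1)$.
\end{lemma}
\begin{proof}
As formal series, $I-U\Sigma V\Ph^\delta=(\Ph_x^{\delta'})^{-1}\Ph_x^\delta$. Exchanging $\delta$ and $\delta'$ shows that its inverse is $I+U\Sigma V\Ph^{\delta'}$. Both matrices are analytic on $\disk$, so the determinant does not vanish there. It is real on $[0,1)$, and equals one at $\lambda=0$ by strict causality.
\end{proof}

\section{Locality under Model Uncertainty}
\subsection{Unstructured Uncertainty}
For context, we first record why no obstruction appears in the setting of \cite{matni2019}. The next statement is an elementary use of the robustness theorems of \cite{matni2017,matni2019}, and is not needed for our main result.

\begin{proposition}\label{prop:taper}
Let $\Ph$ be an $\ell_\infty$-stable nominal response of a chain, let $a=\|[A\ B]\|$, and suppose that $(\varepsilon+a/d)\|\Ph\|<1$. Then there is a controller of speed $d$ that achieves gain at most
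\[
\frac{\|\Ph\|}{1-(\varepsilon+a/d)\|\Ph\|}
\]
from $\tf w$ to $(\tf x,\tf u)$ for every causal linear perturbation $\tf\Delta$ of $[A\ B]$ with $\|\tf\Delta\|\le\varepsilon$.
\end{proposition}
\begin{proof}
Let $m_{ij}=\max\{0,1-|i-j|/d\}$ and $\hat\Ph_{ij}=m_{ij}\Ph_{ij}$, so that $\|\hat\Ph\|\le\|\Ph\|$. From $[zI-A\ \ {-B}]\Ph=I$ we obtain $[zI-A\ \ {-B}]\hat\Ph=I-\tf\Delta_d$, where
\[
(\tf\Delta_d)_{ij}=\sum_{|k-i|\le1}[A\ B]_{ik}(m_{kj}-m_{ij})\Ph_{kj},\qquad \|\tf\Delta_d\|\le a\|\Ph\|/d .
\]
The controller $\K=\hat\Ph_u\hat\Ph_x^{-1}$ thus achieves the response $\hat\Ph(I-\tf\Delta_d-\tf\Delta\hat\Ph)^{-1}$, which obeys the stated bound. Its coefficient $K_s$ is a sum of products of at most $s+1$ matrices of block bandwidth $d$.
\end{proof}

For the output $(\tf x,\tf u)$, the condition of \cite{matni2019} certifies the gain $\|\Ph\|/(1-\varepsilon\|\Ph\|)$. Restricting the speed to $d$ therefore costs no more than increasing $\varepsilon$ by $a/d$, however long the chain is.

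\subsection{Structured Time-Invariant Uncertainty}
Our main result shows that Proposition \ref{prop:taper} has no counterpart for the sets $\DD_R$ and $\DTI$.

\begin{theorem}\label{thm:main}
Let $\DD$ be either $\DD_R$, for some $R\ge1$, or $\DTI$. There exist constants $\gamma_0$ and $T$, and a uniform family of chains indexed by $N\ge1$, with nodes
\[
a_N,\dots,a_1,a_0,b_0,b_1,\dots,b_N
\]
in this order, for which the following are true.
\begin{enumerate}
\item There is a static controller, in which each input copies one state, such that $\|\Ph^\delta\|\le\gamma_0$ for all $\delta\in\DD$.
\item Under every LTI controller that is robustly stabilizing for $\DD_1$, and for every $1\le n\le N$, the nominal state response from $a_n$ to $b_n$ is nonzero at some time $t\le T$.
\item Every LTI controller that is robustly stabilizing for $\DD_1$ has cut rank at least $\sqrt N/2$ between the $a$ nodes and the $b$ nodes. If in addition $\|\Ph^\delta\|\le\gamma$ for all $\delta\in\DD_1$, then its cut rank is at least $N/(8\gamma)$.
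\end{enumerate}
The constants and the bounds on the nodes depend on $\DD$, but not on $N$.
\end{theorem}

The first statement is proved in Section 4.2, and the other two in Section 5.

\section{A Chain That Cannot Be Localized}
When $\DD=\DTI$, we set $R=1$. In either case, the parameters are then commuting scalar operators of norm at most $R$, and $-\delta_m$ is admissible whenever $\delta_m$ is.

\subsection{Construction}
We need a polynomial that is appreciable only when its argument is close to one.

\begin{lemma}\label{lem:gate}
For every $\zeta>0$, there is a product $h$ of real affine functions such that $h(1)=1$ and, for every admissible scalar parameter $\delta$,
\[
\|h(\delta)\|\le1,\qquad \|(1-\delta)h(\delta)\|\le\zeta,\qquad \|h(\delta)h(-\delta)\|\le\zeta .
\]
\end{lemma}
\begin{proof}
For $\DD_R$, take
\[
h(\delta)=\Big(\frac{(R+\delta)(R+2-\delta)}{(R+1)^2}\Big)^k=\Big(1-\frac{(\delta-1)^2}{(R+1)^2}\Big)^k .
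\]
On $[-R,R]$ this lies in $[0,1]$, and as $k\to\infty$ it tends to zero uniformly outside any neighborhood of $1$. For $\DTI$, take $h(\delta)=((1+\delta)/2)^k$. Its coefficients are nonnegative and sum to one. The absolute values of the coefficients of $(1-\delta)h(\delta)$ sum to $2^{1-k}\binom{k}{\lfloor k/2\rfloor}$, which tends to zero. In both cases, the first two bounds hold for large $k$. The third then follows from
\[
2h(\delta)h(-\delta)=\big[(1-\delta)h(\delta)\big]h(-\delta)+h(\delta)\big[(1+\delta)h(-\delta)\big].\qedhere
\]
\end{proof}

Fix $\Lambda=2^{16}$ and $\zeta=\frac12(44\Lambda R^4)^{-3}$, and let $h$ be given by Lemma \ref{lem:gate}. Below, a superscript $+$ denotes the next value of a state. Every state receives its own component of $\tf w$, which we omit from the equations.

\paragraph{Rungs.} We call the pair $(a_n,b_n)$ \emph{rung $n$}. Node $a_n$ has states $p_n,\bar p_n\in\R^6$, and node $b_n$ has a state $q_n\in\R^6$. For $n\ge1$, node $a_n$ has an input $\hat q_n\in\R^6$, and node $b_n$ has an input $\hat p_n\in\R^6$. Rung $0$ has no inputs. Its nodes are adjacent, and we set $\hat p_0:=p_0$ and $\hat q_0:=q_0$. The dynamics are
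\begin{equation}\label{eq:ports}
\begin{aligned}
p_n^+&=\kappa\nu_n\hat q_{n,1}e_1+\text{channel outputs},\\
\bar p_n^+&=p_n,\\
q_n^+&=O_n\hat p_n+\text{channel outputs},
\end{aligned}
\end{equation}
where $e_1$ is the first unit vector, and the channels are defined below. The constant $\kappa>0$ is chosen in Section 4.2. We set $\nu_0=0$ and $O_0=0$. For $n\ge1$, $\nu_n$ is a parameter owned by $a_n$, and the matrix $O_n$ is supported on
\[
\Omega=\{(k,l)\in\{1,\dots,6\}^2:\ k=1\text{ or }l=1\}.
\]
Its entries there are
\[
O_{n,kl}=1+\tfrac12\big(\beta^1_{n,kl}+\beta^2_{n,kl}+\beta^3_{n,kl}+\beta^4_{n,kl}\big),
\]
where the $\beta^e_{n,kl}$ are parameters owned by $b_n$. Over $\DD_1$, each such entry ranges over $[-1,3]$. It equals $v\in\{0,1\}$ when $\beta_{n,kl}=c^v$, where $c^0=(1,-1,-1,-1)$ and $c^1=(1,1,-1,-1)$.

\paragraph{Channels.} A \emph{channel} is specified by a scalar source signal $y$, a target state, a weight $W$, and a \emph{gate} $g$, which is a product of terms $h(\pm\delta_m)$. Factor $g=f_1\cdots f_{\ell-1}$, where each factor is affine in one parameter. The channel consists of $\ell$ new scalar states,
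\begin{equation}\label{eq:channel}
\xi_1^+=\sigma y,\qquad \xi_{m+1}^+=f_m\xi_m\quad(1\le m<\ell),
\end{equation}
and its output $W\sigma'\xi_\ell$ is added to the equation of the target. The \emph{switches} $\sigma$ and $\sigma'$ are new uncertain parameters that appear nowhere else. The map from source to output is $W\sigma\sigma'g\lambda^\ell$.

\paragraph{Tests.} As $|\Omega|=11$, we may fix an injection $\pi:\Omega\times\{0,1\}\to\{2,\dots,6\}^2$. A \emph{test} of index $n$ is a tuple $\tau=(n,k,l,v)$ with $0\le n<N$, $(k,l)\in\Omega$ and $v\in\{0,1\}$. With $(i,j)=\pi(k,l,v)$, each test contributes three channels:
\[
\begin{array}{l|llll}
&\text{source}&\text{target}&\text{weight}&\text{gate}\\ \hline
\text{query}&\hat q_{n,i}&p_{n+1,l}&1&g_\tau\\
\text{comparison}&\hat q_{n+1,k}-v\,\bar p_{n+1,l}&p_{n,j}&1&g_\tau\\
\text{amplifier}&\hat p_{n,j}&q_{n,i}&\Lambda&\prod_{e=1}^4h(c^v_e\beta^e_{n+1,kl})
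\end{array}
\]
The gates $g_\tau$ make neighboring tests mutually exclusive. For each unordered pair of distinct tests with indices $n\le n'\le n+1$, we introduce a new parameter $\mu$ owned by $a_{n'}$. We include the factor $h(\mu)$ in the gate of one test, and $h(-\mu)$ in the gate of the other. The gate $g_\tau$ is the product of the at most $65$ factors assigned to $\tau$.

It remains to assign the channel states to nodes. The first states of the query, comparison and amplifier are placed at $a_n$, $a_{n+1}$ and $b_n$, respectively, and that node owns the switch $\sigma$. Each further state $\xi_{m+1}$ is placed at the owner of the parameter in $f_m$. The switch $\sigma'$ is owned by the node of the target. Each channel then lies in $\{a_n,a_{n+1}\}$ or in $\{b_n,b_{n+1}\}$. Every equation is affine in the parameters of its own node, and involves only signals at that node and its neighbors. We have therefore defined a uniform family of chains.

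\begin{remark}
To see the role of a test, suppose that $\hat p_n=t_np_n$ and $\hat q_n=t_nq_n$, where $t_0=1$. The amplifier is open when $\beta_{n+1,kl}=c^v$, in which case $O_{n+1,kl}=v$. For $v=1$, the three open channels form a loop with static gain $\Lambda t_n^2(t_{n+1}^2-1)$. If $t_n^2$ is not small, stability forces $t_{n+1}^2$ to be close to one. The links can thus be neither cut nor tapered as in Proposition \ref{prop:taper}. Section 4.3 extends this reasoning to arbitrary controllers.
\end{remark}

\subsection{The Centralized Controller}
\begin{proposition}\label{prop:central}
There exist $\kappa>0$ and $\gamma_0$, independent of $N$, such that the controller $\hat p_n=p_n$, $\hat q_n=q_n$ achieves $\|\Ph^\delta\|\le\gamma_0$ for all $\delta\in\DD$.
\end{proposition}
\begin{proof}
First take $\kappa=0$. Call a signal a \emph{disturbance term} if it is the image of $\tf w$ under an operator whose norm is bounded independently of $N$ and $\delta$. Up to a disturbance term,
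\[
q_n=\lambda\Gamma_np_n .
\]
Here $\Gamma_n$ agrees with $O_n$ on $\Omega$. For $n<N$, its entry at $\pi(k,l,v)\notin\Omega$ is the source-to-output map of the amplifier of test $(n,k,l,v)$. All other entries vanish.

Let $\tf o$ collect the outputs of all query and comparison channels. Eliminating the states gives $\tf o=\tf X\tf o+\tf f$, where $\tf f$ is a disturbance term. The entry $\tf X_{cc'}$ vanishes unless channel $c'$ writes to the rung, say $n$, that channel $c$ reads. In that case it is the product of the source-to-output map of $c$, the delay $\lambda^2$, and an entry of $\Gamma_n$ from which $1$ may have been subtracted. Hence each row of $\tf X$ has at most $44$ nonzero entries. Each of them is the gate of $c$ times an operator of norm at most $C:=\Lambda R^4$.

We claim that every product $\tf X_{c_1c_2}\tf X_{c_2c_3}\tf X_{c_3c_4}$ has norm at most $C^3\zeta$. We may assume that it is nonzero. All factors commute, and there are two cases.
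\begin{enumerate}
\item Suppose that $c_1,c_2$ or $c_2,c_3$ belong to distinct tests. These tests share a rung, so their indices differ by at most one. Their gates then contribute a factor $h(\mu)h(-\mu)$, and the claim follows from Lemma \ref{lem:gate}.
\item Otherwise $c_1,c_2,c_3$ belong to one test $(n,k,l,v)$. Neither a query nor a comparison reads the rung to which it writes, so $c_3=c_1\ne c_2$. The product $\tf X_{c_1c_2}\tf X_{c_2c_1}$ is an operator of norm at most $R^4$ times
\[
\Gamma_{n,ij}\,(O_{n+1,kl}-v)=\tfrac12\,\Gamma_{n,ij}\sum_{e=1}^4\big(\beta^e_{n+1,kl}-c^v_e\big).
\]
The gate in $\Gamma_{n,ij}$ contains $h(c^v_e\beta^e_{n+1,kl})$ for each $e$. By Lemma \ref{lem:gate}, the displayed operator has norm at most $2\Lambda R^2\zeta$. The claim follows since $2\Lambda R^6\le C^2$.
\end{enumerate}
Thus $\|\tf X^3\|\le(44C)^3\zeta=1/2$, and $(I-\tf X)^{-1}=(I+\tf X+\tf X^2)(I-\tf X^3)^{-1}$ is bounded independently of $N$ and $\delta$. Every state and input is a uniformly bounded linear function of $\tf o$ and $\tf w$. The closed loop gain for $\kappa=0$ is therefore at most some constant $\gamma_1$.

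Now set $\kappa=1/(2R\gamma_1)$. The terms $\kappa\nu_n\hat q_{n,1}e_1$ form a feedback perturbation of norm at most $1/(2\gamma_1)$, and the small gain theorem gives the result with $\gamma_0=2\gamma_1$.
\end{proof}

This proves the first statement of Theorem \ref{thm:main}.

\begin{remark}
Time invariance is used to bring together factors that occur at different places along a signal path. The conclusion is itself robust: by the small gain theorem, the centralized controller also tolerates any additional causal linear perturbation of $[A\ B]$ of norm less than $1/\gamma_0$.
\end{remark}

\subsection{Necessary Conditions}
From now on, $\K$ is an arbitrary controller that is robustly stabilizing for $\DD_1$. It may use every state, including those inside the channels.

Call $\delta\in\DD_1$ \emph{quiet} if all switches and all $\nu_n$ are zero. For quiet $\delta$, disturbances on the states $p_n$ and $q_n$ leave every channel state at zero. The responses to these disturbances therefore depend on $\delta$ only through $O=(O_1,\dots,O_N)$. We name four of them:
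\[
\begin{array}{l|ll}
&\text{disturbance on}&\text{response of}\\ \hline
F_{n,l}&p_{n,l}&\hat p_{n,l}\\
G_{n,k}&q_{n,k}&\hat q_{n,k}\\
L_{n,kl}&p_{n,l}&\hat q_{n,k}\\
E_{n,lk}&q_{n,k}&\hat p_{n,l}
\end{array}
\]
All four are analytic on $\disk$ and vanish at $\lambda=0$. The responses $F$ and $G$ cross from one node of the rung to the other, whereas $L$ and $E$ return to their starting node. We call $O$ \emph{binary} if all of its entries lie in $\{0,1\}$. In particular, the nominal value $\delta=0$ is quiet and has binary $O$.

Our first lemma bounds the gain around a test. Its last step, which bounds a cycle product by principal minors, is an elementary case of a connection studied by Rump \cite{rump1998}.

\begin{lemma}\label{lem:cycle}
Let $O$ be binary, $0\le n<N$ and $(k,l)\in\Omega$. Set $v=O_{n+1,kl}$ and $(i,j)=\pi(k,l,v)$, and let $\ell_\tau$ be the total number of states in the channels of $\tau=(n,k,l,v)$. Then, for all $\lambda\in(0,1)$,
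\begin{equation}\label{eq:cycle}
\Lambda\lambda^{\ell_\tau}\,|G_{n,i}F_{n,j}|\,|L_{n+1,kl}-v\lambda^2|\le9 .
\end{equation}
\end{lemma}
\begin{proof}
Choose a quiet $\delta$ that realizes $O$, has $\beta_{n+1,kl}=c^v$, and has the parameters $\mu$ set so that $g_\tau=1$. All three gates of $\tau$ then equal one.

Now vary only the six switches of $\tau$, each of which enters the plant with rank one. Let $M$ be the $6\times6$ response at $\delta$, evaluated at $\lambda$, from disturbances on the states that the switches feed to the signals that they multiply. By Lemma \ref{lem:det},
\[
P(s):=\det(I-\operatorname{diag}(s)M)=\sum_{J}(-1)^{|J|}\det(M_J)\prod_{m\in J}s_m>0\qquad\text{for all }s\in[-1,1]^6,
\]
where the $M_J$ are the principal submatrices. Taking $s$ uniform on $\{-1,1\}^6$ gives
\[
|\det M_J|=\Big|\mathbb E\Big[P(s)\prod_{m\in J}s_m\Big]\Big|\le\mathbb E\,P(s)=1 .
\]
At $\delta$, the states of a channel respond only to disturbances within that channel. Listing the switches $\sigma$ before the switches $\sigma'$, we thus have
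\[
M=\begin{bmatrix}*&H\\ D&0\end{bmatrix},\qquad D=\operatorname{diag}\big(W_c\lambda^{\ell_c}\big),
\]
where $H_{cc'}$ is the response of the source of $c$ to a disturbance on the target of $c'$. Let $J$ contain both switches of each channel in a given subset of the three channels. Then $\det M_J$ is, up to sign, the corresponding principal minor of $Y=DH$. Hence all principal minors of $Y$ have modulus at most one.

It follows that $|Y_{cc}|\le1$ and $|Y_{cc'}Y_{c'c}|\le2$. Let $y_+=Y_{12}Y_{23}Y_{31}$ and $y_-=Y_{13}Y_{32}Y_{21}$. Expanding $\det Y$ gives $|y_++y_-|\le8$. Also $|y_+y_-|\le8$, since this is the product of the three terms $|Y_{cc'}Y_{c'c}|$. Therefore $|y_\pm|^2\le8|y_\pm|+8$, and so $|y_\pm|\le9$.

One of $y_\pm$ corresponds to the cycle from amplifier to query to comparison and back. The entries of $H$ along this cycle are $G_{n,i}$, $L_{n+1,kl}-v\lambda^2$ and $F_{n,j}$. For the middle one, we used that a disturbance on $p_{n+1,l}$ reaches $\bar p_{n+1,l}$ with response exactly $\lambda^2$. This proves \eqref{eq:cycle}.
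\end{proof}

The second lemma shows that the local response $L$ can depend on a parameter at the opposite node only through $F$ and $G$.

\begin{lemma}\label{lem:flip}
Let $O$ be binary, $n\ge1$ and $(k,l)\in\Omega$. Let $O'$ be obtained by flipping the entry $O_{n,kl}$, and set $s=O'_{n,kl}-O_{n,kl}\in\{-1,1\}$. Denote the responses at $O'$ by primes. Then
\begin{equation}\label{eq:flip}
G_{n,k}F_{n,l}=s\,(1-sE_{n,lk})\,(L'_{n,kl}-L_{n,kl}),
\end{equation}
and $1/2<1-sE_{n,lk}(\lambda)<2$ for $\lambda\in(0,1)$.
\end{lemma}
\begin{proof}
We drop subscripts. Consider any increment $\theta$ that keeps $O_{n,kl}+\theta$ in $[-1,3]$, and mark the resulting responses with $\theta$. By \eqref{eq:ports}, the increment acts as an additional disturbance $\theta\hat p_{n,l}$ on $q_{n,k}$. Hence
\[
L^\theta=L+\theta GF^\theta,\qquad F^\theta=F+\theta EF^\theta,\qquad E^\theta=E+\theta EE^\theta .
\]
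For $\theta=s$, the first two identities give \eqref{eq:flip}. The third gives $(1-\theta E)(1+\theta E^\theta)=1$, so that $1-\theta E$ has no zero in $\disk$ and is positive on $[0,1)$. The increments $\theta=2s$ and $\theta=-s$ lead to entries in $\{-1,2\}$, and are thus allowed. They give $-1<sE<1/2$.
\end{proof}

Let $\ell_*\ge2$ be a bound on $\ell_\tau$ that holds for all tests and all $N$, and set $\lambda_0=2^{-1/\ell_*}$. Then $\lambda_0^{\ell_\tau}\ge1/2$ and $\lambda_0^2\ge1/2$. We now pass from one rung to the next with no loss in the constants.

\begin{proposition}\label{prop:domino}
For every binary $O$, the following hold at $\lambda=\lambda_0$:
\begin{align}
|G_{n,i}F_{n,j}|&\ge2^{-8}&&\text{for }0\le n\le N\text{ and }1\le i,j\le6,\label{eq:link}\\
|L_{n,kl}-\lambda_0^2O_{n,kl}|&\le1/8&&\text{for }1\le n\le N\text{ and }(k,l)\in\Omega.\label{eq:read}
\end{align}
\end{proposition}
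\begin{proof}
Since $\hat p_0=p_0$, $\hat q_0=q_0$ and $O_0=0$, we have $F_{0,j}=G_{0,i}=\lambda$ for every controller. Thus \eqref{eq:link} holds at rung $0$.

Suppose that \eqref{eq:link} holds at rung $n<N$ for every binary $O$. Lemma \ref{lem:cycle} gives
\[
|L_{n+1,kl}-\lambda_0^2O_{n+1,kl}|\le\frac{9\cdot2\cdot2^8}{2^{16}}<\frac18,
\]
which is \eqref{eq:read} at rung $n+1$, again for every binary $O$. Apply this bound before and after flipping $O_{n+1,kl}$ to obtain
\begin{equation}\label{eq:jump}
1/4\le|L'_{n+1,kl}-L_{n+1,kl}|\le5/4 .
\end{equation}
Lemma \ref{lem:flip} now yields $1/8\le|G_{n+1,k}F_{n+1,l}|\le5/2$ for all $(k,l)\in\Omega$. For arbitrary $i$ and $j$, the pairs $(i,1)$, $(1,j)$ and $(1,1)$ belong to $\Omega$. Therefore
\[
|G_{n+1,i}F_{n+1,j}|=\frac{|G_{n+1,i}F_{n+1,1}|\,|G_{n+1,1}F_{n+1,j}|}{|G_{n+1,1}F_{n+1,1}|}\ge\frac1{160}>2^{-8},
\]
which completes the induction.
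\end{proof}

\section{Large-Scale Distributed Control}
Proposition \ref{prop:domino} shows that a robustly stabilizing controller connects the two nodes of every rung. We now show that these connections must be fast, and that they cannot all share a few signals.

\subsection{Delay}
We use the conformal mapping argument familiar from gain margin optimization \cite{tannenbaum1980}.

\begin{proof}[Proof of Theorem \ref{thm:main}, second statement]
Fix $n\ge1$ and a quiet $\delta$. Varying $\nu_n$ alone, Lemma \ref{lem:det} shows that $1-\nu\kappa L_{n,11}$ has no zero in $\disk$ for any $\nu\in[-1,1]$. Hence $\kappa L_{n,11}$ maps $\disk$ into $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. This domain is the conformal image of $\disk$ under $\psi\mapsto2\psi/(1+\psi^2)$. Since $L_{n,11}(0)=0$, the Schwarz lemma gives
\begin{equation}\label{eq:koebe}
|\kappa L_{n,11}(\lambda)|\le\frac{2|\lambda|}{1-|\lambda|^2},\qquad\lambda\in\disk .
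\end{equation}

Now take $O$ to be nominal, flip the entry $O_{n,11}$, and set $\varphi=L'_{n,11}-L_{n,11}$. By \eqref{eq:jump}, $|\varphi(\lambda_0)|\ge1/4$. By \eqref{eq:koebe}, $|\varphi|\le4/(\kappa(1-\lambda_0))$ on the circle $|\lambda|=\sqrt{\lambda_0}$. If $\varphi$ vanishes to order $m$ at the origin, the maximum principle applied to $\varphi/\lambda^m$ gives
\[
\frac14\le\frac{4\lambda_0^{m/2}}{\kappa(1-\lambda_0)},\qquad\text{and hence}\qquad m\le T:=2\ell_*\log_2\frac{16}{\kappa(1-\lambda_0)} .
\]
By \eqref{eq:flip}, the product $G_{n,1}F_{n,1}$ also vanishes to order exactly $m$. As $G_{n,1}(0)=0$, the series $\lambda F_{n,1}$ has a nonzero coefficient of degree at most $T$. In the nominal plant $q_{n,2}^+=\hat p_{n,1}$, so $\lambda F_{n,1}$ is the response of the state $q_{n,2}$ at $b_n$ to a disturbance on $p_{n,1}$ at $a_n$.
\end{proof}

\subsection{Bandwidth}
\begin{proof}[Proof of Theorem \ref{thm:main}, third statement]
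Partition $\K$ according to the two halves, and let $r$ be its cut rank. Take $\delta$ quiet, and apply disturbances only to the states $p_n$. By \eqref{eq:ports}, the states $\tf x_a$ of the first half do not depend on $O$. The states of the second half satisfy $\tf x_b=\lambda B_O\tf u_b$ for a constant matrix $B_O$. Eliminating $\tf x_b$ gives
\begin{equation}\label{eq:cut}
\tf u_a=(\K_{aa}+\K_{ab}\tf Z_O\K_{ba})\tf x_a,\qquad \tf Z_O=(I-\lambda B_O\K_{bb})^{-1}\lambda B_O .
\end{equation}

For $\omega\in\{0,1\}^N$, set $O_{n,11}=\omega_n$ and leave the other entries at their nominal values. Let $\tf L(\omega)$ be the $N\times N$ response from disturbances on $(p_{m,1})_{m=1}^N$ to $(\hat q_{n,1})_{n=1}^N$. By \eqref{eq:cut}, each difference $\tf L(\omega)-\tf L(\tf 0)$ has rank at most $r$. Moreover, these differences span a space of dimension at most $r^2$. The $N\times2^N$ matrix with entries $\tf L_{nn}(\omega)-\tf L_{nn}(\tf 0)$ thus has rank at most $r^2$. All of these entries are analytic on $\disk$, and a minor that vanishes as a series also vanishes at $\lambda_0$. Both rank bounds therefore hold at $\lambda_0$, where we work from now on. By \eqref{eq:read},
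\begin{equation}\label{eq:bits}
\tf L_{nn}(\omega)=\lambda_0^2\omega_n+\eta_n(\omega),\qquad|\eta_n(\omega)|\le1/8 .
\end{equation}

For uniformly random $\omega$, define
\[
Q_{nm}=\mathbb E\big[(2\omega_m-1)(\tf L_{nn}(\omega)-\tf L_{nn}(\tf 0))\big].
\]
Then $Q$ has rank at most $r^2$, and $Q=\frac12\lambda_0^2I+S$, where $S_{nm}=\mathbb E[(2\omega_m-1)\eta_n(\omega)]$. Bessel's inequality bounds the squared Frobenius norm of $S$ by $N/64$. On the kernel of $Q$, the matrix $S$ acts as $-\frac12\lambda_0^2I$, so the same quantity is at least $(N-r^2)/16$. Hence $r^2\ge3N/4$, and in particular $r\ge\sqrt N/2$.

Finally, suppose that $\|\Ph^\delta\|\le\gamma$ on $\DD_1$. The matrix $\tf L(\tf 1)-\tf L(\tf 0)$ has rank at most $r$ and induced $\infty$-norm at most $2\gamma$, so its trace is at most $2\gamma r$. By \eqref{eq:bits}, its trace is at least $N/4$. Thus $r\ge N/(8\gamma)$.
\end{proof}

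\subsection{Consequences for Distributed Synthesis}
\begin{corollary}\label{cor:arch}
For the chains of Theorem \ref{thm:main}, no LTI controller of the following kinds is robustly stabilizing for $\DD_1$:
\begin{enumerate}
\item one whose nominal response is $d$-localized, for any $d\le2N$;
\item one of speed $d$, where $(d+1)T<2N+1$;
\item the sum of a controller of block bandwidth $d$ and a controller of rank $k$, where $6d+k<\sqrt N/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The nodes $a_N$ and $b_N$ are at distance $2N+1$, which gives the first claim. Under a controller of speed $d$, induction on $t$ shows that the state response at time $t$ vanishes beyond distance $(d+1)(t-1)$, which gives the second. Each node has at most six inputs, so a controller of the third kind has cut rank at most $6d+k$.
\end{proof}

Take $\DD=\DD_R$, and fix any of these architectures with its parameters $d$ and $k$. For all sufficiently long chains, its best real stability margin is at most $1$, whereas the centralized margin is at least $R$. As $R$ is arbitrary, there is no universal constant factor within which local LTI controllers recover the centralized margin. This remains true if $d$ and $k$ may depend arbitrarily on the node data and on $\gamma_0$.

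If a constant $\delta\in\DD$ were known, the difficulty would disappear. Applying Proposition \ref{prop:taper} to $(A(\delta),B(\delta))$ with $\varepsilon=0$ gives a controller with gain at most $2\gamma_0$, whose speed is bounded independently of $N$ and $\delta$.

\section{Conclusion and Future Work}
We showed that independent, local, time-invariant uncertainty can force every robustly stabilizing LTI controller to communicate across an entire chain in bounded time, even though a static centralized controller has a size-independent $\mathcal L_1$ gain. A localized form of $\mu$-synthesis therefore cannot be guaranteed to approach centralized performance unless it assumes more than sparsity, bounded data and uniformly good centralized robust performance.

The construction has limitations. Its node dimension is independent of $N$ but extremely large, and it repeats parameters within a node. We do not know whether the same obstruction occurs when each parameter enters with rank one. For dynamic LTI uncertainty, we proved infeasibility of local control but not an unbounded ratio of margins. Finally, the lower bounds concern LTI controllers, as in \cite{matni2019}, and do not apply to time-varying or adaptive ones. It would be of interest to determine when local adaptation can replace the long-range communication required here.

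\end{document}
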